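# On when more links make a crowd wiser under Log Linear Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network coordination game of Zhang and Vasconcelos, each added link raises the stationary probability that all agents play the optimal action under Log Linear Learning. We ask whether it also raises the probability that a *vote* selects that action. On connected networks, we show that every link strictly improves degree-weighted majority, and that no other weights given by a fixed nonnegative function of the degree have this property for all network sizes and task difficulties. The positive result follows from a comparison theorem for Ising ferromagnets: increasing the couplings or the positive field strengths makes a sample more informative, in Blackwell's order, about the common sign of the fields. For simple majority, we find the exact region of rationality and per-agent difficulty in which no link ever hurts. Finally, we show that accuracy and unanimity can favor opposite networks. Among trees, the star has the most accurate degree-weighted vote and the smallest probability of unanimity.

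## I. Introduction

A team that must decide whether to take on a task rarely waits for all of its members to agree. The members interact, and then a vote is taken. When they have bounded rationality, some of them are wrong at almost every moment, so the designer needs to know how the network affects the outcome of the vote.

Zhang and Vasconcelos [1] studied a binary coordination game played under *Log Linear Learning* (LLL) [2]. They showed that the stationary probability of unanimity on the optimal action increases with each link, related this to the wisdom of crowds, and recommended regular networks. Wang, Akyol and Vasconcelos [3] developed the case for regular networks at low rationality and in large populations, again with unanimity as the objective. However, for a fixed number of links, the probabilities of unanimous success and unanimous failure have a fixed ratio. A network that maximizes one also maximizes the other.

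Work on voting gives reasons to doubt that links help. Positive correlation weakens Condorcet's jury theorem [4]. Influential agents can obstruct aggregation under repeated averaging [5], and majority dynamics can destroy it on some graphs [6]. In a voter model with zealots, Braha and de Aguiar [7] show that interaction can lower majority accuracy, and their simulations find lower accuracy on networks with hubs. The stationary law of LLL in our game is an Ising ferromagnet, for which Griffiths' inequalities [8] give monotonicity of nonnegative combinations of spin products. These inequalities do not cover voting: the majority of three spins is already $(\sigma_1+\sigma_2+\sigma_3-\sigma_1\sigma_2\sigma_3)/2$.

In this paper, we ask which votes benefit from every link. All networks are connected, and the vote is taken in the steady state. Our first result, which to our knowledge is new, compares Ising ferromagnets in Blackwell's order [9] (Theorem 1). It implies that each link strictly improves degree-weighted majority (Theorem 2). We then show that any other nonnegative weighting by a function of the degree is harmed by some link, for some network and task difficulty (Theorem 3). For simple majority, we obtain a necessary and sufficient condition for monotonicity on networks of all sizes (Theorem 4). Finally, we give three settings in which degree-weighted majority favors unequal connectivity: trees, even populations with sufficiently low rationality, and large sparse networks with low rationality near the difficulty threshold (Theorems 5 and 6).

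## II. Problem setup

### A. The game and its stationary distribution

Let $\mathcal G=([N],\mathcal E)$ be a connected simple graph with $N\ge2$ agents, $m$ links and degrees $d_i$. We write $\mathcal G+e$ for the graph obtained by adding a missing link $e$. As in [1], agent $i$ plays $a_i\in\{0,1\}$ and receives $a_i(a_j-t)$ from each neighbor $j$. Here $t=\theta/N\in(0,1)$ is the task difficulty per agent. The game has potential

$$\Phi(a)=\sum_{ij\in\mathcal E}\big(a_ia_j-t(a_i+a_j)\big),$$

and LLL with rationality $\beta>0$ has stationary distribution $\mu_{\mathcal G}\propto e^{\beta\Phi}$. In the variables $\sigma_i=2a_i-1$,

$$\mu_{\mathcal G}(\sigma)\propto\exp\Big(J\sum_{ij\in\mathcal E}\sigma_i\sigma_j+hD(\sigma)\Big),\tag{1}$$

where

$$J=\frac\beta4,\qquad h=\frac{\beta(1-2t)}4,\qquad D(\sigma)=\sum_i d_i\sigma_i .$$

Replacing $t$ by $1-t$ exchanges the two actions. We therefore assume throughout that $0<t<1/2$. Then $h>0$, and the potential is maximized when everyone plays action 1, which we call *correct*.

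### B. Voting rules

A voting rule $f:\{\pm1\}^N\to[0,1]$ gives the probability of selecting action 1, and its *accuracy* is $\mathbb E_{\mu_{\mathcal G}}f$. The rule is *neutral* if $f(-\sigma)=1-f(\sigma)$.

**Definition 1.** Let $w:\{1,2,\dots\}\to[0,\infty)$ be not identically zero. The *$w$-majority* selects the sign of $\sum_iw(d_i)\sigma_i$, breaking ties with a fair coin. Its accuracy is $A_w(\mathcal G)$. *Simple majority* has $w=1$. *Degree-weighted majority* has $w(d)=d$, and we denote its accuracy by $A(\mathcal G)$.

Write $\mu^+=\mu_{\mathcal G}$, and let $\mu^-(\sigma)=\mu_{\mathcal G}(-\sigma)$ be the stationary law at difficulty $1-t$. Let $\mathbb P_0$ and $\mathbb E_0$ refer to (1) with $h=0$. The next statement is the usual likelihood-ratio argument for optimal weights, as in [10] for independent voters.

**Proposition 1.** Degree-weighted majority is a most accurate neutral rule, and

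$$2A(\mathcal G)-1=\|\mu^+-\mu^-\|_{\rm TV}=\frac{\mathbb E_0\sinh(h|D|)}{\mathbb E_0\cosh(hD)}.\tag{2}$$

*Proof.* A neutral rule has accuracy $\frac12+\frac12\sum_\sigma f(\sigma)(\mu^+(\sigma)-\mu^-(\sigma))$. Moreover, $\mu^\pm(\sigma)=\mathbb P_0(\sigma)e^{\pm hD}/\mathbb E_0\cosh(hD)$. The sum is therefore maximized by following the sign of $D$, which gives (2). ∎

**Remark 1.** The objective in [1], [3] is $\mu_{\mathcal G}(\mathbf 1)$. By (1), $\mu_{\mathcal G}(-\mathbf 1)=e^{-4hm}\mu_{\mathcal G}(\mathbf 1)$. Rearranging $m$ links changes how often the agents are unanimous, but not how often a unanimous decision is correct.

## III. Links and information

### A. A comparison theorem for ferromagnets

For couplings $\mathbf J=(J_{ij})$ with $J_{ij}\ge0$ and fields $\mathbf h=(h_i)$ with $h_i>0$, define

$$P^\pm_{\mathbf J,\mathbf h}(\sigma)\propto\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j\pm\sum_ih_i\sigma_i\Big).$$

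A *coin of strength $H$* is a random sign that equals $+1$ with probability $S(H)=e^H/(2\cosh H)$. For $C\subseteq[N]$, let $H(C)=\sum_{i\in C}h_i$. The *clusters* of a set $\omega$ of pairs are the components of $([N],\omega)$. Define the probability measure

$$\varphi_{\mathbf J,\mathbf h}(\omega)\propto\prod_{e\in\omega}(e^{2J_e}-1)\prod_{C\text{ cluster of }\omega}2\cosh H(C).$$

We need two known tools and include their short proofs. The first is the Edwards–Sokal representation [11] with external fields; see [12].

**Lemma 1.**

(a) Draw $\omega\sim\varphi_{\mathbf J,\mathbf h}$ and give each cluster $C$ the value of an independent coin of strength $\pm H(C)$. The resulting $\sigma$ has law $P^\pm_{\mathbf J,\mathbf h}$. For either sign, given $\sigma$, the set $\omega$ contains each pair $e$ with equal spins independently with probability $1-e^{-2J_e}$, and contains no other pair.

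(b) If $\mathbf J\le\mathbf J'$ and $\mathbf h\le\mathbf h'$ entrywise, then $\omega\sim\varphi_{\mathbf J,\mathbf h}$ and $\omega'\sim\varphi_{\mathbf J',\mathbf h'}$ can be coupled so that $\omega\subseteq\omega'$.

(c) The measure $\varphi_{\mathbf J,\mathbf h}$ lies stochastically between the independent bond percolations with probabilities $\tanh J_e$ and $1-e^{-2J_e}$.

*Proof.* For (a), expand the product of the identities

$$e^{J_{ij}\sigma_i\sigma_j}=e^{-J_{ij}}\big(1+(e^{2J_{ij}}-1)\mathbf 1\{\sigma_i=\sigma_j\}\big).$$

Given the other pairs, the odds that $e\in\omega$ are $e^{2J_e}-1$ if its endpoints are already connected. If they lie in different clusters $C$ and $C'$, the odds are

$$(e^{2J_e}-1)\,\frac{1+\tanh H(C)\tanh H(C')}{2}.$$

These odds are nondecreasing in $\omega$, $\mathbf J$ and $\mathbf h$. Run the two single-pair resampling chains from the empty set with common randomness. They preserve inclusion and converge to their stationary laws, which proves (b). The odds always lie between $(e^{2J_e}-1)/2$ and $e^{2J_e}-1$, so the same argument proves (c). ∎

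The second tool appears in the theory of differential privacy [13].

**Lemma 2.** Let $H>0$, and let $Q^+,Q^-$ be distributions on a finite set with $e^{-2H}Q^-\le Q^+\le e^{2H}Q^-$. There is a Markov kernel that sends a coin of strength $H$ to $Q^+$ and a coin of strength $-H$ to $Q^-$.

*Proof.* For $s=\pm$, the measure

$$K(s,\cdot)=\frac{e^HQ^s-e^{-H}Q^{-s}}{2\sinh H}$$

is nonnegative and has total mass one. Substitution gives $S(H)K(s,\cdot)+S(-H)K(-s,\cdot)=Q^s$. ∎

The measure $\varphi$ does not depend on the sign of the fields. An observer who does not know that sign can thus recover clusters from a sample, break them into smaller ones, and resample their spins.

**Theorem 1.** Suppose that $0\le\mathbf J\le\mathbf J'$ and $0<\mathbf h\le\mathbf h'$ entrywise. There is a single Markov kernel $K$ on $\{\pm1\}^N$ such that

$$P^+_{\mathbf J',\mathbf h'}K=P^+_{\mathbf J,\mathbf h}\qquad\text{and}\qquad P^-_{\mathbf J',\mathbf h'}K=P^-_{\mathbf J,\mathbf h}.$$

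That is, the primed pair dominates the unprimed pair in Blackwell's order. In particular, the total variation distance and every other $f$-divergence between $P^+$ and $P^-$ are nondecreasing in each coupling and each field.

*Proof.* Given $\sigma'\sim P^\pm_{\mathbf J',\mathbf h'}$, perform three steps, none of which uses the unknown sign.

*Step 1.* Draw $\omega'$ from its conditional law given $\sigma'$, as in Lemma 1(a). Then $\omega'\sim\varphi_{\mathbf J',\mathbf h'}$.

*Step 2.* Using fresh randomness, draw $\omega\subseteq\omega'$ from its conditional law given $\omega'$ in the coupling of Lemma 1(b). Then $\omega\sim\varphi_{\mathbf J,\mathbf h}$. Given $(\omega,\omega')$, the spins of the clusters $B$ of $\omega'$ are still independent coins of strengths $\pm H'(B)$, where $H'(B)=\sum_{i\in B}h_i'$.

*Step 3.* Each such $B$ is a union of clusters $C_1,\dots,C_k$ of $\omega$. Let $Q_B^\pm$ be the law of independent coins of strengths $\pm H(C_1),\dots,\pm H(C_k)$. Then

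$$\Big|\log\frac{Q_B^+(s)}{Q_B^-(s)}\Big|=2\Big|\sum_jH(C_j)s_j\Big|\le2H'(B).$$

Apply the kernel of Lemma 2 to the spin of $B$, independently for each $B$, and assign the output to $C_1,\dots,C_k$.

Given $(\omega,\omega')$, the clusters $C$ of $\omega$ now carry independent coins of strengths $\pm H(C)$. By Lemma 1(a), the output has law $P^\pm_{\mathbf J,\mathbf h}$. The last assertion is the data-processing inequality. ∎

### B. Every link improves degree-weighted majority

**Theorem 2.** For every connected $\mathcal G$, every missing link $e$, every $\beta>0$ and every $t\in(0,1/2)$,

$$A(\mathcal G+e)>A(\mathcal G).$$

The accuracy $A(\mathcal G)$ is also strictly increasing in $\beta$.

*Proof.* Distribution (1) has $J_{ij}=J\mathbf 1\{ij\in\mathcal E\}$ and $h_i=hd_i$. Adding a link or raising $\beta$ gives parameters $\mathbf J'\ge\mathbf J$ and $\mathbf h'\ge\mathbf h$ with $H'([N])>H([N])$.

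Let $T(\omega,\mathbf h)$ be the total variation distance between the two laws of $\sigma$ given $\omega$. For every $\omega$, their likelihood ratio is $e^{2hD(\sigma)}$, so this distance is attained by the same event $\{D>0\}$. Hence

$$2A(\mathcal G)-1=\mathbb E\,T(\omega,\mathbf h).\tag{3}$$

Under the coupling $\omega\subseteq\omega'$, Step 3 above shows that $T(\omega,\mathbf h)\le T(\omega',\mathbf h')$. Since $\mathcal G$ is connected, $\omega$ has a single cluster with positive probability. On that event, the two sides are $\tanh H([N])<\tanh H'([N])$. Taking expectations completes the proof. ∎

**Remark 2.** Degree-weighted majority requires no knowledge of $\beta$ or $\theta$. On regular graphs it coincides with simple majority, so simple majority improves whenever a connected regular network is enlarged to another regular network on the same agents.

## IV. Other voting rules

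### A. Uniqueness of the degree weights

Suppose that two groups can jointly outvote a third group whose choice is more reliable than their joint choice. The third group decides only when the first two disagree, so a link between the first two is harmful. We show that this situation can be created whenever the weights are not proportional to the degrees.

**Theorem 3.** Fix $\beta>0$ and a weight function $w$ as in Definition 1. If $w(d)/d$ is not constant, then there are a connected graph $\mathcal G$, a missing link $e$ and $t\in(0,1/2)$ such that

$$A_w(\mathcal G+e)<A_w(\mathcal G).$$

*Proof.* Let $\rho(d)=w(d)/d$. Choose an infinite set $I$ of positive integers along which $\rho(n)$ tends to a limit $\rho_\infty\in[0,\infty]$. Put $\tau_k=\tanh(kJ)$ and $v_k=k(1+\tau_k)$, and define

$$(c_n,u_k)=\begin{cases}\big(n,\ k\rho_\infty+w(k)\tau_k\big)&\text{if }\rho_\infty<\infty,\\ \big(w(n),\ k\big)&\text{if }\rho_\infty=\infty.\end{cases}$$

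*Step 1: choice of constants.* The ratio $u_k/v_k$ is not constant in $k$. If $\rho_\infty=\infty$, it equals $1/(1+\tau_k)$. Otherwise it equals

$$\frac{\rho_\infty+\rho(k)\tau_k}{1+\tau_k},$$

which tends to $\rho_\infty$ along $I$ but differs from $\rho_\infty$ whenever $\rho(k)\ne\rho_\infty$.

Fix $k,l$ with $u_k/v_k>u_l/v_l$. For a positive integer $p$, let $p'=\lceil2pv_k/v_l\rceil$ and

$$U=pu_k,\qquad V=pv_k,\qquad U'=u_k+p'u_l,\qquad V'=v_k+p'v_l.$$

Since $U'\le u_k+u_l+2pv_ku_l/v_l$, we can fix $p$ so large that

$$0<U'<2U\qquad\text{and}\qquad V'>2V.\tag{4}$$

*Step 2: the network.* Let $n\in I$ be large. A *unit of type $r$* is a complete bipartite graph between $r$ hubs and $n-\lfloor\sqrt n\rfloor-3$ followers. Groups 1 and 2 each consist of $p$ units of type $k$. Group 3 consists of one unit of type $k$ and $p'$ units of type $l$. To each group, add $\lfloor\sqrt n\rfloor$ connectors, each adjacent to all hubs of that group.

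Join one hub of group 3 to a hub of group 1 and to a hub of group 2 by two paths of $\ell$ links, using new interior agents. Finally, attach leaves to the hubs until every hub has degree exactly $n$. Each hub receives between one and three leaves. The resulting graph $\mathcal G$ is connected.

Let $e$ join one of these leaves in group 1 to one in group 2. Take $t=\frac12-\frac2{\beta n}$, so that $h=1/n$.

*Step 3: the law of the hubs.* Keep $\ell$ fixed, let $n\to\infty$ in $I$, and sum over the spins of all agents other than hubs. An agent whose neighbors are $r$ hubs with spin sum $z$ contributes

$$2\cosh(Jz+r/n)=2\cosh(Jz)\exp\Big(\frac{r\tanh(Jz)}n+O(n^{-2})\Big).\tag{5}$$

The total field $\sum_ihd_i$ is bounded, as are the contributions of the paths and of $e$. Each factor $\cosh(Jz)$ is largest exactly when the hubs concerned agree. Because of the connectors, the probability that the hubs of some group disagree is therefore $e^{-\Omega(\sqrt n)}$.

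Suppose that the hubs of group $b$ all have spin $s_b$. Up to a factor independent of $s_b$, a unit of type $r$ in that group contributes $e^{rs_b}$ through its hubs and, by (5), $e^{r\tau_rs_b+o(1)}$ through its followers. The fields on all remaining agents sum to $o(1)$. Without fields, a path of $\ell$ links between spins $s,s'$ contributes a constant times $1+\tau_1^\ell ss'$. Thus the law of $(s_1,s_2,s_3)$ converges to the law proportional to

$$e^{V(s_1+s_2)+V's_3}(1+\tau_1^\ell s_1s_3)(1+\tau_1^\ell s_2s_3)(1+\eta s_1s_2),\tag{6}$$

where $\eta=0$ on $\mathcal G$ and $\eta=\tau_1^3$ on $\mathcal G+e$.

*Step 4: the vote.* Given the hubs, the followers are independent. Those in a unit of type $r$ in group $b$ have mean $\tau_rs_b+o(1)$. The agents that are neither hubs nor followers have bounded degrees and total voting weight $O(\sqrt n)$. On both graphs, therefore,

$$\frac1{c_n}\sum_iw(d_i)\sigma_i-\big(U(s_1+s_2)+U's_3\big)\longrightarrow0$$

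in probability. By (4), with probability tending to one, the vote selects $s_1$ if $s_1=s_2$ and selects $s_3$ otherwise.

Now let $\ell\to\infty$ in (6). The limiting accuracy tends to

$$\alpha(\eta)S(2V)+(1-\alpha(\eta))S(V'),$$

where $\alpha(\eta)$ is the limiting probability that $s_1=s_2$. This probability is strictly increasing in $\eta$, and $S(2V)<S(V')$ by (4). Choosing $\ell$ large and then $n\in I$ large gives $A_w(\mathcal G+e)<A_w(\mathcal G)$. ∎

### B. The exact threshold for simple majority

The preceding construction takes $t$ close to $1/2$. For simple majority, we can identify all parameters at which a link can be harmful.

**Theorem 4.** Fix $\beta>0$ and $t\in(0,1/2)$. The following are equivalent, where $\mathcal G$ ranges over connected graphs of all sizes and $e$ over their missing links.

(a) The parameters satisfy

$$\big(e^{\beta(1-2t)}-1\big)\sqrt{2e^{\beta t}-1}\ \ge\ 2\big(1-e^{-\beta t}\big).\tag{7}$$

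(b) For all $\mathcal G$ and $e$, and every coordinatewise nondecreasing $f$, we have $\mathbb E_{\mu_{\mathcal G+e}}f\ge\mathbb E_{\mu_{\mathcal G}}f$.

(c) For all $\mathcal G$ and $e$, simple majority is at least as accurate on $\mathcal G+e$ as on $\mathcal G$.

*Proof.* Put $x=e^{-\beta(1-2t)}$ and $y=e^{-\beta(1-t)}$, so that $0<y<x<1$. Indexing rows and columns by $+,-$, we have

$$\mu_{\mathcal G}(\sigma)\propto\prod_{ij\in\mathcal E}\Psi(\sigma_i,\sigma_j),\qquad\Psi=\begin{pmatrix}1&y\\y&x\end{pmatrix}.$$

For $e=ij$, write $\psi=\Psi(\sigma_i,\sigma_j)$. With expectations taken under $\mu_{\mathcal G}$,

$$\mu_{\mathcal G+e}=\mu_{\mathcal G}\,\psi/\mathbb E\psi.\tag{8}$$

Let $\lambda_1>\lambda_2>0$ be the eigenvalues of $\Psi$, with orthonormal eigenvectors $\xi_1,\xi_2$. Put $\gamma_r=(\mathbf 1^{\mathsf T}\xi_r)^2$, so that $\gamma_1+\gamma_2=2$, and let $\kappa=\lambda_1/\gamma_1$.

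We first show that (7) is equivalent to $\kappa\ge x$. Let $u=1-x$ and $R=\sqrt{u^2+4y^2}$. Then $\lambda_1=(1+x+R)/2$ and $\gamma_1=1+2y/R$, so $\kappa\ge x$ becomes

$$4y(x-y)\le u^2+uR.$$

The right side is the positive root of $z^2-2u^2z-4u^2y^2$. Substituting the positive number $z=4y(x-y)$ into this polynomial gives the equivalent condition

$$4y(x-y)^2\le(1-x)^2(2x-y).$$

Dividing by $x^2y$ and taking square roots gives (7).

*(a) implies (b).* The function $\psi$ is a positive multiple of $e^{J\sigma_i\sigma_j+h\sigma_i+h\sigma_j}$, and hence a nonnegative combination of spin products. Griffiths' second inequality [8] states that, in a ferromagnet with nonnegative fields, the expectation of every spin product is nondecreasing in all couplings and fields. Thus $\mathbb E\psi$ does not increase if we delete all links, together with their fields, except those of a path from $i$ to $j$. If that path has $\ell$ links, we obtain

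$$\mathbb E\psi\ge\frac{\operatorname{tr}\Psi^{\ell+1}}{\mathbf 1^{\mathsf T}\Psi^\ell\mathbf 1}=\frac{\lambda_1+\lambda_2z}{\gamma_1+\gamma_2z},\qquad z=(\lambda_2/\lambda_1)^\ell\in(0,1).$$

The affine function $\lambda_1+\lambda_2z-x(\gamma_1+\gamma_2z)$ is nonnegative at $z=0$ by (a), and equals $1-x>0$ at $z=1$. Hence $\mathbb E\psi\ge x>y$.

By (8), adding $e$ does not increase the probability of any value of $(\sigma_i,\sigma_j)$ other than $(+,+)$. It also leaves the conditional law given this pair unchanged. In a ferromagnet, that conditional law is stochastically increasing in the conditioned spins [14]. Therefore $\mathbb E[f\mid\sigma_i,\sigma_j]$ is largest at $(+,+)$, and (b) follows.

*(b) implies (c).* Simple majority is a nondecreasing rule that does not depend on the graph.

*(c) implies (a).* Suppose that $\kappa<x$. Take a clique on $n=2L-1$ agents, and attach to one of its members two paths, called tails, each with $L$ new agents. Let $e$ join the free ends of the tails. Here $N=4L-1$, so the event $F$ that simple majority fails is the event that at least $2L$ spins are negative.

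Let $\sigma^\circ\in F$ be the profile that is negative exactly on the tails. Any other profile in $F$ has $k\ge1$ negative clique spins and at most $k$ positive tail spins. There are at most $N^{2k}$ such profiles. In each of them, at least $k(n-1)/2$ clique links contribute a factor at most $x$. At most $2k+2$ tail links have a different factor than under $\sigma^\circ$, and each gains at most $1/y$. Consequently,

$$\frac{\mu_{\mathcal G}(F\setminus\{\sigma^\circ\})}{\mu_{\mathcal G}(\sigma^\circ)}\le\sum_{k=1}^nN^{2k}x^{k(n-1)/2}y^{-2k-2}\longrightarrow0$$

as $L\to\infty$. It follows that $\mathbb E[\psi\mid F]\to x$.

Given the spin $s$ at the attachment point, the two free ends are independent, each with law proportional to $\Psi^L(s,\cdot)$. This law tends to $\xi_1/(\mathbf 1^{\mathsf T}\xi_1)$, so $\mathbb E\psi\to\kappa$. By (8),

$$\frac{\mu_{\mathcal G+e}(F)}{\mu_{\mathcal G}(F)}=\frac{\mathbb E[\psi\mid F]}{\mathbb E\psi}\longrightarrow\frac x\kappa>1,$$

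which contradicts (c). ∎

**Remark 3.** The left side of (7) is at least $\beta(1-2t)$ and the right side is at most $2\beta t$. Both bounds are exact to first order as $\beta\to0$. Thus (7) holds for every $\beta$ if and only if $t\le1/4$. By symmetry, links never hurt simple majority when $\theta\le N/4$ or $\theta\ge3N/4$, and these constants are best possible.

The harm in the last proof concerns a rare event. Near $t=1/2$, additional links can reduce a reliable majority to a coin toss.

**Proposition 2.** Fix $\beta>0$. There are difficulties $t_n\uparrow1/2$ and connected graphs $\mathcal G_n\subset\mathcal G_n'$ on the same agents, with $|\mathcal E_n'|/|\mathcal E_n|\to1$, such that the accuracy of simple majority tends to $1$ on $\mathcal G_n$ and to $1/2$ on $\mathcal G_n'$.

*Proof.* Choose $t_n$ so that $h=n^{-3/2}$. Let $\mathcal G_n$ be a clique on $n$ agents with one tail of $3n$ agents. Let $B$ consist of the last $2n+1$ agents of the tail. Form $\mathcal G_n'$ by joining $\lceil n^{1/4}\rceil$ members of $B$ to all other members of $B$. This adds $O(n^{5/4})$ links.

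We use Lemma 1(a) and (c). On $\mathcal G_n$, with probability tending to one, the clique lies in one cluster and every other cluster has $O(\log n)$ agents. The cluster of the clique has strength at least $hn(n-1)\to\infty$. Given such a set $\omega$, the total vote of the other clusters has nonnegative mean and variance $O(n\log n)$. By Chebyshev's inequality, the majority is correct with probability tending to one.

On $\mathcal G_n'$, any two members of $B$ have at least $n^{1/4}-2$ common neighbors, and $B$ is joined to the clique only by a path of $n$ links. With probability tending to one, $B$ therefore lies in a single cluster that avoids the clique. This cluster holds a majority of the agents and has strength $O(hn^{5/4})\to0$. ∎

## V. Accuracy with a fixed number of links

We now return to the design problem of [1], with the accuracy of degree-weighted majority as the objective.

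**Theorem 5.**

(a) For every $\beta>0$ and $t\in(0,1/2)$, the star is, up to isomorphism, the unique maximizer of $A(\mathcal G)$ and the unique minimizer of $\mu_{\mathcal G}(\mathbf 1)$ among trees on $N$ agents.

(b) For every even $N$, there is $\beta_0(N)>0$ with the following property. If $0<\beta<\beta_0(N)$ and $t\in(0,1/2)$, then $A(\mathcal G_I)>A(\mathcal G_R)$ for every connected irregular $\mathcal G_I$ and connected regular $\mathcal G_R$ with $N$ agents and the same number of links.

*Proof.* (a) From (1) and (2),

$$1-A(\mathcal G)=\frac{\mathbb E_0e^{-h|D|}}{2\,\mathbb E_0\cosh(hD)},\qquad\mu_{\mathcal G}(\mathbf 1)=\frac{\mathbb P_0(\mathbf 1)e^{2hm}}{\mathbb E_0\cosh(hD)}.$$

Let $Y$ count the links whose endpoints agree. On a tree, under $\mathbb P_0$, the links agree independently with probability $S(J)$. Thus $\mathbb P_0(\mathbf 1)$ and the law of $Y$ are the same for all trees on $N$ agents.

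Since $D=\sum_{ij\in\mathcal E}(\sigma_i+\sigma_j)$, we have $|D|\le2Y$. On the star, equality always holds. Every other tree has two disjoint links, and the inequality is strict when one carries $(+,+)$ and the other $(-,-)$. The star therefore uniquely minimizes $\mathbb E_0e^{-h|D|}$ and uniquely maximizes $\mathbb E_0\cosh(hD)$.

(b) Let $\mathbb E_u$ denote expectation over independent fair signs. Since $0<h<\beta/4$, equation (2) gives

$$2A(\mathcal G)-1=h\big(\mathbb E_u|D|+O_N(\beta)\big),$$

uniformly in $t$. Let $M=\sum_i\sigma_i$ and $\bar d=2m/N$. A regular graph has $\mathbb E_u|D|=\bar d\,\mathbb E_u|M|$. For any graph, exchangeability of the signs gives

$$\begin{aligned}\mathbb E_u|D|&\ge\mathbb E_u[D\operatorname{sgn}M]+\mathbb E_u\big[|D|\mathbf 1\{M=0\}\big]\\&=\bar d\,\mathbb E_u|M|+\mathbb E_u\big[|D|\mathbf 1\{M=0\}\big].\end{aligned}$$

For an irregular graph the last term is positive, as is seen by assigning $+1$ to $N/2$ agents of largest degree and $-1$ to the rest. There are finitely many graphs on $N$ agents, so the claim follows. ∎

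In large populations, the difference between regular and centralized networks can be as large as possible.

**Theorem 6.** If some agent is adjacent to all others, then $A(\mathcal G)\ge S(h(N-1))$. If instead all degrees are at most $d$ and $\beta d<2$, then

$$A(\mathcal G)\le\frac12+\frac{hd}2\sqrt{\frac N{1-\beta d/2}}.$$

In particular, fix $d\ge2$ and $0<\beta<2/d$, and let $\theta=N/2-\Delta_N$ with $\Delta_N\to\infty$ and $\Delta_N=o(\sqrt N)$. Then $A\to1/2$ on every sequence of connected $d$-regular networks. On networks with the same number of links that contain a spanning star, $A\to1$.

*Proof.* An agent of degree $N-1$ always lies in a cluster of strength at least $h(N-1)$. Following that agent is a neutral rule, so Lemma 1(a) and Proposition 1 give the first bound.

The Kullback–Leibler divergence between coins of strengths $H$ and $-H$ is $2H\tanh H\le2H^2$. Let $C_i$ be the cluster of agent $i$. Pinsker's inequality gives

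$$T(\omega,\mathbf h)^2\le\sum_CH(C)^2\le h^2d^2\sum_i|C_i|.$$

Since $1-e^{-2J}\le\beta/2$, Lemma 1(c) and a union bound over paths give $\mathbb E|C_i|\le\sum_{k\ge0}(\beta d/2)^k$. The second bound now follows from (3) and Jensen's inequality. The limits follow by substituting $h=\beta\Delta_N/(2N)$. ∎

## VI. Numerical results

Take $N=4$, $t=1/3$ and $\beta=3\log2$, so that $x=1/2$ and $y=1/4$. The table gives exact values for all six connected graphs, obtained by summing over the 16 action profiles.

| Network | Links | Correct unanimity $\mu_{\mathcal G}(\mathbf 1)$ | Accuracy $A(\mathcal G)$ |
|---|---|---|---|
| Path | 3 | $64/148\approx0.432$ | $117/148\approx0.791$ |
| Star | 3 | $64/152\approx0.421$ | $125/152\approx0.822$ |
| Cycle | 4 | $256/386\approx0.663$ | $337/386\approx0.873$ |
| Triangle with a leaf | 4 | $256/418\approx0.612$ | $372/418\approx0.890$ |
| $K_4$ minus a link | 5 | $1024/1278\approx0.801$ | $1204/1278\approx0.942$ |
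| $K_4$ | 6 | $4096/4496\approx0.911$ | $4376/4496\approx0.973$ |

Accuracy increases with every added link, as Theorem 2 requires. With three links and with four links, the two objectives select different networks.

## VII. Conclusions and future work

Whether connectivity makes a boundedly rational crowd wiser depends on how its votes are counted. With weights proportional to degree, every link improves the stationary vote. No other weighting by a fixed nonnegative function of the degree has this guarantee for all connected networks and difficulties, and simple majority is never harmed exactly in the region (7). Moreover, a design that favors unanimity need not favor accuracy.

Several questions remain open. We have not determined the most accurate network for a general number of links. Our results concern the steady state, and a vote taken after a finite time may behave differently. It would also be useful to know which weights remain monotone when the agents have different rationality levels, in which case the stationary distribution is generally no longer of the form (1).
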